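\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\noindent(Proof)\par}{\par\hfill(Q.E.D.)\par\medskip}
\newcommand{\R}{{\bf R}}
\newcommand{\Q}{{\bf Q}}
\newcommand{\Vol}{{\rm Vol}}
\newcommand{\eps}{\varepsilon}

\title{Learning coefficients of deep mixtures of experts\\ with learned Softmax gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract} :

Learning coefficients are known exactly for linear networks of any depth. Aoyagi proposed to carry these values over to nonlinear networks by segmenting the input space. The difficulty is that the segmentation is itself learned.

We resolve this difficulty for deep mixtures of linear experts, in which each layer is segmented by a Softmax gate that reads the preceding hidden layer. For every depth, every number of redundant hidden units and every nondegenerate true network of the same depth, we determine the learning coefficient and its order. The coefficient is half the minimum of an explicit quadratic function on a finite set of integer vectors, and the order is the size of a longest chain of minimizers. Redundant experts are allowed within an explicit range. The result holds for regression and for classification.

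\section{Introduction}

The learning coefficient of a statistical model determines its Bayesian generalization error and the complexity term of its marginal likelihood. For a regular model it is half the number of parameters. For a neural network that is larger than necessary, it is an invariant of a non-isolated singularity, and few exact values are known. The principal deep example is the linear network \cite{Ao24}.

In \cite{Ao25}, Aoyagi proposed a passage from linear to nonlinear networks. One segments the input space according to the active units, and then studies the products of weight matrices that occur on the segments. She applied this idea to ReLU networks with one hidden layer. To obtain a theorem on deep networks in this way, three questions have to be answered.
\begin{enumerate}
\item Can an optimal parameter use a segmentation different from the true one?
\item The segmentation moves with the weights. Can its motion in one layer be compensated in another layer, so that the singularity changes?
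\item What is the threshold of the resulting matrix products, given that different segments share weights?
\end{enumerate}

We answer these questions for networks whose segmentation is given by the Softmax function. Each layer is a mixture of linear experts,
$$z\longmapsto \sum_{i=1}^{k}\frac{\exp(b_iz+c_i)}{\sum_{i'}\exp(b_{i'}z+c_{i'})}\,A_iz ,$$
and all of $A_i,b_i,c_i$ are learned. Such layers go back to \cite{JJNH}, and mixtures of experts were stacked into deep networks in \cite{ERS}. Our main result, Theorem \ref{thm:main}, gives the exact learning coefficient $\lambda$ and its order $\theta$. For example, let the true network have $L$ layers, width $r$ and $\kappa$ experts per layer, and let the model have hidden width $H\ge r$ and $k$ experts per layer. If $\kappa\le k\le2\kappa-2$ and $(k-\kappa)H<r^2$, then for almost every true network the formula gives
$$\lambda=\frac L2\big\{(\kappa-1)(rH+1)+(k-1)r\big\}+O(1)\qquad(L\to\infty),$$
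although the model has about $LkH^2$ parameters. With one expert in every layer, the theorem covers the deep linear network.

\section{Bayesian learning theory}

Let $(x_i,y_i)$, $1\le i\le n$, be independent samples from $q(x)p(y|x,w^*)$, where the density $q(x)$ has compact support. The parameter $w$ ranges over a closed ball $W$ that contains $w^*$ in its interior, and the prior density $\varphi(w)$ is smooth and positive on $W$. Put
$$K(w)=\int q(x)p(y|x,w^*)\log\frac{p(y|x,w^*)}{p(y|x,w)}\,dxdy,\qquad W_0=\{w\in W\mid K(w)=0\}.$$
The learning coefficient $\lambda$ and its order $\theta$ are the real log canonical threshold of $K$ on $W$ and its order. For the analytic models considered here, Watanabe \cite{Wa09,Wa18} proved
$$-\log\int_W\prod_{i=1}^n\frac{p(y_i|x_i,w)}{p(y_i|x_i,w^*)}\,\varphi(w)dw=\lambda\log n-(\theta-1)\log\log n+O_p(1),$$
and showed that the expected Bayesian generalization error is $\lambda/n+o(1/n)$. The pair $(\lambda,\theta)$ is characterized by
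\begin{equation}\label{eq:vol}
\Vol\{w\in W\mid K(w)\le\eps^2\}\asymp\eps^{2\lambda}(\log1/\eps)^{\theta-1}\qquad(\eps\to0),
\end{equation}
see \cite[Chapter 7]{Wa09}. Here $f\lesssim g$ means that $f\le Cg$ for a constant $C$, and $f\asymp g$ means that $f\lesssim g\lesssim f$. Replacing $W$ by a small neighborhood of $w_0\in W_0$ defines $\lambda(w_0)$ and $\theta(w_0)$. In the terminology of \cite{Ao25}, a parameter is most efficient when its local pair equals $(\lambda,\theta)$.

Our aim is to compute this pair for deep mixtures of experts. The closest exact results concern linear models. Aoyagi and Watanabe \cite{AW} treated reduced rank regression, and Aoyagi \cite{Ao24,Ao25} treated every depth. Pepin Lehalleur and Rim\'anyi \cite{PR} identified her value with half the codimension of $W_0$ and expressed it by a quadratic integer program. For nonlinear networks, upper bounds were given by Nagayasu and Watanabe \cite{NW} for deep ReLU networks and by Kurumadani \cite{Ku} for three-layer networks. Graziani \cite{Gr} obtained exact values for polynomial networks when the differential has maximal rank at every optimal parameter. For a single mixture layer, identifiability, estimation rates and Bayesian inference were studied in \cite{JT,NHR,BNHR}. To our knowledge, the learning coefficient of a deep mixture with learned gates has not been determined before.

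Some ideas in the proof have earlier sources. Section \ref{sec:linear} adapts the recursive blow-ups of \cite{AW}. The removal of the true network in Section \ref{sec:frozen} is in the spirit of Kalman's decomposition of linear systems \cite{Ka}. The recovery of a deep analytic network layer by layer goes back to Fefferman \cite{Fe}, who used complex singularities. We use a transcendence theorem of Ax \cite{Ax} instead.

\section{Log canonical threshold}

For a matrix $C$, let $\langle C\rangle$ be the ideal generated by its entries. For an ideal $J=\langle f_1,\ldots,f_m\rangle$, put $|J|=\max_i|f_i|$. Another choice of generators changes $|J|$ locally by a bounded factor.

\begin{definition}
An ideal $J$ has type $(a,\theta)$ on a set $\Omega$ if
$$\Vol\{w\in\Omega\mid |J|(w)\le\eps\}\asymp\eps^{a}(\log1/\eps)^{\theta-1}\qquad(\eps\to0).$$
\end{definition}

The first lemma lets us bound a squared error from below by computing with finite Taylor series. Let ${\cal A}$ be the ring of real analytic functions of $x\in\R^N$. Let ${\cal O}$ be the ring of germs of real analytic functions at $w_0$, with maximal ideal ${\mathfrak m}$. For an ideal $I\subset{\mathfrak m}$ and $n\ge1$, put $\Lambda_n={\cal O}/(I+{\mathfrak m}^n)$. For a function $f(w,x)$ that is analytic for $w$ near $w_0$ and all $x$, put
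$$[f]=\sum_{|\alpha|<n}\frac{(w-w_0)^\alpha}{\alpha!}\otimes\partial_w^\alpha f(w_0,\cdot)\in\Lambda_n\otimes_{\R}{\cal A}.$$
The map $f\mapsto[f]$ is a ring homomorphism. If $f(w_0,\cdot)=0$, then $[f]$ is nilpotent, and $[e^f]$, $[\log(1+f)]$ and $[(1+f)^{-1}]$, when defined, are given by the usual series, which terminate.

\begin{lemma}\label{lem:artin}
Let $f(w,x)$ be a vector of such functions with $f(w_0,\cdot)=0$, and put $\Delta(w)=(\int\|f(w,x)\|^2q(x)dx)^{1/2}$. There is an ideal $I\subset{\mathfrak m}$ with the following properties.
\begin{enumerate}
\item[(1)] $[f]=0$ for every $n$.
\item[(2)] If $\phi\in{\cal O}$ vanishes in $\Lambda_n$ for every $n$, then $|\phi|\lesssim\Delta$ near $w_0$.
\end{enumerate}
\end{lemma}

\begin{pf}
Let $I$ be generated by the germs $\int f_i(w,x)\psi(x)q(x)dx$ with $\psi\in L^2(q)$. They are analytic because $q$ has compact support. Expand $[f_i]$ in a real basis of $\Lambda_n$. Each coefficient is an analytic function of $x$ orthogonal to every $\psi$. It vanishes on a set of positive measure, and hence identically. This proves (1).

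In (2), Krull's intersection theorem gives $\phi\in I$. So $\phi$ is a finite combination of the generators, and each generator is $O(\Delta)$ by the Cauchy--Schwarz inequality.
\end{pf}

The second lemma will be used to integrate out redundant experts. The norm of a polynomial is the Euclidean norm of its coefficients.

\begin{lemma}\label{lem:int}
Let ${\cal E}$ be a finite-dimensional space of real polynomials. Let $z$ range over a compact set of column vectors in ${\cal E}^H$ whose entries span a space of dimension at least $r'$. Let $S$ range over a compact set of $r\times H'$ matrices of rank $r$. The following bounds are uniform in $z$ and $S$.
\begin{enumerate}
\item[(1)] Let $D$ range over a bounded set of $H'\times H$ matrices. Uniformly in $\eta\in{\cal E}$ and in the polynomial vector $\tau$,
$$\Vol\{D\mid\|\eta\,SDz+\tau\|\le\eps\}\lesssim\min\{1,\eps/\|\eta\|\}^{rr'}.$$
\item[(2)] Let the row vectors $\delta_1,\ldots,\delta_m\in\R^H$ range over a bounded set, and put $\rho=\max_i\|\delta_iz\|$. If $mH<rr'$, then
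$$\int\min\{1,\eps/\rho\}^{rr'}d\delta\lesssim\Vol\{\delta\mid\max_i\|\delta_i\|\le1,\ \rho\le\eps\}.$$
\end{enumerate}
\end{lemma}

\begin{pf}
(1) If $\|\eta\|=1$, the linear map $D\mapsto\eta SDz$ has rank at least $rr'$, since a polynomial ring has no zero divisors. By compactness, its $rr'$ largest singular values are bounded below. The claim follows by scaling $\eta$.

(2) Let $\sigma_1,\ldots,\sigma_H$ be the singular values of $\xi\mapsto\xi z$, and put $\psi(t)=\prod_i\min\{1,t/\sigma_i\}$. In a fixed ball centered at $0$, the set $\{\|\xi z\|\le t\}$ has volume $\asymp\psi(t)$. Moreover, $\psi(2t)\le2^H\psi(t)$. Splitting the integral according to the dyadic size of $\rho/\eps$, we bound it by a constant times
$$\sum_{l\ge0}2^{-lrr'}\psi(2^l\eps)^m\le\psi(\eps)^m\sum_{l\ge0}2^{l(mH-rr')}\lesssim\psi(\eps)^m.$$
\end{pf}

We also need the following special case of \cite[Theorem 3]{Ax}.

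\begin{theorem}[Ax]\label{thm:ax}
Let $f_1,\ldots,f_n\in{\cal A}$ be linearly independent over $\Q$ modulo constants. Then the transcendence degree of $\R(f_1,\ldots,f_n,e^{f_1},\ldots,e^{f_n})$ over $\R$ is at least $n+{\rm rank}(\partial f_i/\partial x_j)$.
\end{theorem}

\section{Multiple-layered networks with parallel linear units}\label{sec:linear}

This section treats the polynomial ideal to which the nonlinear problem will be reduced.

\begin{definition}\label{def:lin}
Fix integers $m,\ell\ge0$, and integers $M_s,\nu_s,\mu_s\ge0$ and $\kappa_s\ge1$ for $1\le s\le\ell$. Put $M_0=0$. The variables are $\gamma\in\R^m$ and the matrices
$$X_s\ (M_s\times\nu_s),\qquad C_s\ (\mu_s\times M_s),\qquad A_{s,j}\ (M_s\times M_{s-1}),\quad1\le j\le\kappa_s.$$
Let $J_0$ be generated by the entries of $\gamma$ and of all products
$$C_sA_{s,j_s}\cdots A_{t+1,j_{t+1}}X_t\qquad(1\le t\le s\le\ell).$$
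With $v_0=0$, let ${\cal V}$ be the set of integer vectors $(v_1,\ldots,v_\ell)$ such that $0\le v_s\le\min\{M_s,\nu_s+\kappa_sv_{s-1}\}$, and put
$$E_0(v)=m+\sum_{s=1}^\ell\mu_sv_s+\sum_{s=1}^\ell(\nu_s+\kappa_sv_{s-1}-v_s)(M_s-v_s).$$
\end{definition}

A chain is a set of vectors that is totally ordered by componentwise comparison.

\begin{theorem}\label{thm:lin}
On every bounded neighborhood of the origin, $J_0$ has type $(a,\theta)$, where $a=\min_{\cal V}E_0$ and $\theta$ is the largest cardinality of a chain of minimizers.
\end{theorem}

\begin{pf}
The generators are homogeneous, so it suffices to consider the cube on which all variables lie in $[-1,1]$. Let $V(\eps)$ be the volume of $\{|J_0|\le\eps\}$ in this cube. We use induction on $\sum_sM_s$.

The number of entries of $(\gamma,X)$ is $a_0=E_0(0)$. If $a_0=0$, then $J_0=0$ and ${\cal V}=\{0\}$, and the claim holds. Otherwise write $(\gamma,X)=t(\tilde\gamma,\tilde X)$, where $t$ is the largest absolute value of an entry. The generators are linear in $(\gamma,X)$, so
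\begin{equation}\label{eq:cone}
V(\eps)=\sum_F\int_0^1t^{a_0-1}V_F(\eps/t)\,dt.
\end{equation}
Here $F$ runs over the faces on which one entry of $(\gamma,X)$ equals $\pm1$, and $V_F$ is the corresponding volume function on $F$. The range $t\le\eps$ contributes $\asymp\eps^{a_0}$. A face $\gamma_i=\pm1$ contributes nothing for $t>\eps$.

Consider a face on which an entry of $X_s$ equals $\pm1$. Such a face exists exactly when $\nu_sM_s>0$. By symmetry, we may assume that the first column of $X_s$ is $\binom1\xi$. Put $G=\left(\begin{smallmatrix}1&0\\ \xi&I\end{smallmatrix}\right)$. Keep $\xi$ as a variable, and replace
$$X_s,\ A_{s,j},\ A_{s+1,j},\ C_s\qquad\mbox{by}\qquad G^{-1}X_s,\ G^{-1}A_{s,j},\ A_{s+1,j}G,\ C_sG.$$
This is a volume-preserving polynomial change of coordinates, which takes $F$ to a bounded neighborhood of the origin. The products are unchanged, and the first column of $X_s$ becomes the first basis vector.

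The generators starting from this column are now the first column of $C_s$ and the products starting from the first columns of the $A_{s+1,j}$. Modulo these generators, the first rows of $X_s$ and of the $A_{s,j}$ can be deleted from all other generators. Thus, apart from variables that do not occur, we obtain the ideal of Definition \ref{def:lin} with
$$m\to m+\mu_s,\qquad M_s\to M_s-1,\qquad\nu_s\to\nu_s-1,\qquad\nu_{s+1}\to\nu_{s+1}+\kappa_{s+1}.$$
Terms with index $\ell+1$ are omitted throughout.

Let ${\bf1}_s$ be the $s$th unit vector. The map $v\mapsto v+{\bf1}_s$ identifies the new set ${\cal V}$ with ${\cal V}_s=\{v\in{\cal V}\mid v_s\ge1\}$, and the new function $E_0$ with the old one. By induction, $J_0$ has type $(a_s,\theta_s)$ on $F$, where $a_s$ and $\theta_s$ are the minimum and the largest cardinality of a chain of minimizers in ${\cal V}_s$. The contribution of $F$ and $t>\eps$ to (\ref{eq:cone}) is therefore of order
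$$\eps^{a_0}\int_1^{1/\eps}y^{a_0-a_s-1}(1+\log y)^{\theta_s-1}dy\asymp
\begin{cases}\eps^{a_0}&(a_0<a_s),\\ \eps^{a_0}(\log1/\eps)^{\theta_s}&(a_0=a_s),\\ \eps^{a_s}(\log1/\eps)^{\theta_s-1}&(a_0>a_s).\end{cases}$$

Every chain in ${\cal V}\setminus\{0\}$ lies in some ${\cal V}_s$ with $\nu_sM_s>0$: take for $s$ the first nonzero position of its least element. The vector $0$ can be added to any chain. Hence the largest contribution to (\ref{eq:cone}) has the asserted order.
\end{pf}

\section{Multiple-layered networks with Softmax gates}

\subsection{The model and the main theorem}

Fix widths $H_0,\ldots,H_L\ge1$ and numbers of experts $k_1,\ldots,k_L\ge1$. Layers are numbered from the input. The parameter $w$ consists of $H_s\times H_{s-1}$ matrices $A_{s,i}$, row vectors $b_{s,i}\in\R^{H_{s-1}}$ and numbers $c_{s,i}$, for $1\le s\le L$ and $1\le i\le k_s$. Put $h_0=x$ and
$$h_s=\sum_{i=1}^{k_s}g_{s,i}A_{s,i}h_{s-1},\qquad g_{s,i}=\frac{\exp(b_{s,i}h_{s-1}+c_{s,i})}{\sum_{i'}\exp(b_{s,i'}h_{s-1}+c_{s,i'})}.$$
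The statistical model is $p(y|x,w)=(2\pi)^{-H_L/2}\exp(-\|y-h_L\|^2/2)$.

The true network has the same form, with $\kappa_s\le k_s$ experts and widths $r_s\le H_s$, where $r_0=H_0$ and $r_L=H_L$. Its weights, gates and hidden vectors carry a superscript $*$. Thus
$$K(w)=\tfrac12\Delta(w)^2,\qquad\Delta(w)^2=\int\|h_L-h_L^*\|^2q(x)dx.$$
Let $w^*$ be any parameter obtained by padding the true weights with zeros and then splitting true experts into copies. The copies of expert $j$ have the same $A$ and $b$, and their values of $e^{c}$ add up to $e^{c^*_{s,j}}$. As in Section 2, $w^*$ is an interior point of $W$.

We assume, for every $s$,
\begin{enumerate}
\item[(S1)] $k_s\le\max\{1,2\kappa_s-2\}$;
\item[(S2)] $k_s=\kappa_s$ or $(k_s-\kappa_s)H_{s-1}<r_sr_{s-1}$.
\end{enumerate}
Condition (S2) says that the redundant vectors $b_{s,i}$ have fewer entries in total than one true expert matrix. If $k_s=\kappa_s$, both conditions hold for all widths. Layer $s$ is called gated if $\kappa_s\ge2$. By (S1), the other layers are linear in both networks.

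\begin{definition}
The true network is nondegenerate if the following conditions hold.
\begin{enumerate}
\item[(N1)] The matrices $A^*_{s,1},\ldots,A^*_{s,\kappa_s}$ are distinct for each $s$. For $s<L$, the block matrix $(A^*_{s,1},\ldots,A^*_{s,\kappa_s})$ has rank $r_s$.
\item[(N2)] For $s\ge2$ and every set of $2\kappa_s-k_s$ indices, the rows of $A^*_{s,j}$ and the vectors $b^*_{s,j}-b^*_{s,j'}$, with $j,j'$ in this set, span $\R^{r_{s-1}}$.
\item[(N3)] Let layer $s$ be gated, and let $\beta=\sum_jn_jb^*_{s,j}$, where the $n_j$ are rational, not all zero, and have sum zero. If $t$ is the last gated layer before $s$, the vectors
$$\beta_j=\beta A^*_{s-1,1}\cdots A^*_{t+1,1}A^*_{t,j}\qquad(1\le j\le\kappa_t)$$
are not all equal. If there is no such layer, then $\beta A^*_{s-1,1}\cdots A^*_{1,1}\ne0$.
\end{enumerate}
\end{definition}

\begin{remark}\rm
Suppose that all $r_s$ are positive, that $r_s\le\kappa_sr_{s-1}$ for $s<L$, and that $r_{s-1}<(2\kappa_s-k_s)(r_s+1)$ for $s\ge2$. This holds, for example, if the true width is constant. Then almost every true network is nondegenerate, since the exceptions lie in countably many proper algebraic subsets.
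\end{remark}

\begin{definition}\label{def:E}
Put $\mu_0=k_1-1+\kappa_1r_1$, and $\mu_s=k_{s+1}-1+\kappa_{s+1}r_{s+1}-r_s$ for $1\le s<L$. With $u_0=H_0$, let ${\cal U}$ be the set of integer vectors $(u_1,\ldots,u_{L-1})$ such that
$$r_s\le u_s\le\min\{H_s,\kappa_su_{s-1}\},$$
and put
$$E(u)=\sum_{s=1}^L(\kappa_s-1)+\sum_{s=0}^{L-1}\mu_su_s+\sum_{s=1}^{L-1}(\kappa_su_{s-1}-u_s)(H_s-u_s).$$
\end{definition}

One may think of $u_s$ as the number of linearly independent functions computed in layer $s$.

\begin{theorem}[Main Theorem]\label{thm:main}
Assume (S1) and (S2), and let the true network be nondegenerate. Then
$$\lambda=\frac12\min_{u\in{\cal U}}E(u),$$
and $\theta$ is the largest cardinality of a chain of minimizers of $E$ in ${\cal U}$. Moreover, $\lambda(w^*)=\lambda$ and $\theta(w^*)=\theta$, so $w^*$ is a most efficient parameter.
\end{theorem}

Sections \ref{sec:opt}, \ref{sec:comp} and \ref{sec:frozen} answer the three questions of the Introduction in turn. We assume (S1) and nondegeneracy throughout. Condition (S2) is used only in Section \ref{sec:proof}.

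\subsection{Independence of the true gates}

Fix any parameter $w$ of the model. Put
$$\ell_{s,i}=(b_{s,i}-b_{s,1})h_{s-1},\qquad\ell^*_{s,j}=(b^*_{s,j}-b^*_{s,1})h^*_{s-1}.$$
These are analytic functions of $x$ that vanish at $x=0$. Let $\Gamma_s$ be the $\Q$-vector space spanned by all $\ell_{t,i}$ and $\ell^*_{t,j}$ with $t\le s$. Let ${\cal F}_s$ be the field generated over $\R(x)$ by the functions $e^f$, $f\in\Gamma_s$. The entries of $h_s$ and $h^*_s$ belong to ${\cal F}_s$, and hence $\Gamma_s\subset{\cal F}_{s-1}$.

\begin{lemma}\label{lem:indep}
\begin{enumerate}
\item[(1)] The functions $e^f$, $f\in\Gamma_L$, are linearly independent over $\R(x)$. Those with $f$ in a fixed complement of $\Gamma_{s-1}$ in $\Gamma_s$ are linearly independent over ${\cal F}_{s-1}$.
\item[(2)] The functions $\ell^*_{s,2},\ldots,\ell^*_{s,\kappa_s}$ are linearly independent over $\Q$ modulo $\Gamma_{s-1}$. The gates $g^*_{s,2},\ldots,g^*_{s,\kappa_s}$ are algebraically independent over ${\cal F}_{s-1}$.
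\item[(3)] For $s<L$, the entries of $h^*_s$ are linearly independent over $\R$.
\end{enumerate}
\end{lemma}

\begin{pf}
(1) Let $f_1,\ldots,f_n$ be any basis of $\Gamma_L$, and put $N=H_0$. Since $\Gamma_L$ is countable, there is $\alpha\in\R$ such that $\alpha x_1,\ldots,\alpha x_N,f_1,\ldots,f_n$ are independent over $\Q$. They vanish at $0$, so they are independent modulo constants. By Theorem \ref{thm:ax}, they generate together with their exponentials a field of transcendence degree at least $2N+n$. This field is algebraic over the field generated by the $2N+n$ functions $x_i,e^{\alpha x_i},e^{f_j}$, because $f_j\in{\cal F}_L$. These functions are therefore algebraically independent. Any finite subset of $\Gamma_L$ has integer coordinates in a suitable basis, which proves the first assertion. The second follows by clearing denominators.

We prove (2) and (3) together by induction on $s$. Assertion (3) is clear for $s=0$. Suppose that $f=\beta h^*_{s-1}$ lies in $\Gamma_{s-1}$, with $\beta$ as in (N3). If no earlier layer is gated, then $\Gamma_{s-1}=0$, contrary to (N3). Otherwise $f\in\Gamma_t\subset{\cal F}_{t-1}$ and
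$$\sum_jg^*_{t,j}(\beta_jh^*_{t-1}-f)=0.$$
By (2) for $t$, the gates $g^*_{t,1},\ldots,g^*_{t,\kappa_t}$ are linearly independent over ${\cal F}_{t-1}$. So $\beta_jh^*_{t-1}=f$ for all $j$. By (3) for $t-1$, all $\beta_j$ are equal, again contrary to (N3). This proves the first part of (2). The second part follows from (1), since the $g^*_{s,j}$ and the $e^{\ell^*_{s,j}}$, $j\ge2$, generate the same field over $\R$.

Finally, if $\omega h^*_s=0$ for a real row vector $\omega$, then $\omega A^*_{s,j}h^*_{s-1}=0$ for all $j$ by (2). Hence $\omega=0$ by induction and (N1).
\end{pf}

In particular,
$${\cal R}_s=\R[\,x,\ g^*_{t,j}\mid t\le s,\ j\ge2\,]\subset{\cal A}$$
is a polynomial ring in the displayed generators. We grade it by giving degree one to the entries of $x$ and degree zero to the gates. Then $h_s^*$ is homogeneous of degree one. From now on, coefficients, degrees and norms of elements of ${\cal R}_s$ refer to this structure.

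\subsection{The optimal parameters}\label{sec:opt}

\begin{definition}
A grouping is a partition, for each $s$, of $\{1,\ldots,k_s\}$ into nonempty classes ${\cal C}_{s,1},\ldots,{\cal C}_{s,\kappa_s}$. For a grouping and $i\in{\cal C}_{s,j}$, put
$$\bar c_{s,j}=\log\sum_{i'\in{\cal C}_{s,j}}e^{c_{s,i'}},\quad\pi_{s,i}=e^{c_{s,i}-\bar c_{s,j}},\quad(\bar A_{s,j},\bar b_{s,j})=\sum_{i'\in{\cal C}_{s,j}}\pi_{s,i'}(A_{s,i'},b_{s,i'}).$$
\end{definition}

At least $2\kappa_s-k_s$ classes of layer $s$ are singletons. By (N2), for $s\ge2$ there are constant matrices $U_j$ and column vectors $U_{jj'}$ such that
$$\sum_jU_jA^*_{s,j}+\sum_{j,j'}U_{jj'}(b^*_{s,j}-b^*_{s,j'})=I_{r_{s-1}},$$
where $j$ and $j'$ run over the singleton classes. Define $r_s\times H_s$ matrices $S_s$ by $S_L=I$ and
\begin{equation}\label{eq:S}
S_{s-1}=\sum_jU_jS_s\bar A_{s,j}+\sum_{j,j'}U_{jj'}(\bar b_{s,j}-\bar b_{s,j'}).
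\end{equation}
The matrix $S_s$ is a polynomial in the $\bar A$ and $\bar b$ of the layers after $s$.

\begin{lemma}\label{lem:terms}
Let $t_1,\ldots,t_\kappa$ be distinct elements of a field, $\kappa\ge2$. Put $Z^*=\sum_jY_j$ and $P^*=\sum_jt_jY_j$, and let $F\ne0$ be a Laurent polynomial in $Y_1,\ldots,Y_\kappa$. The number of monomials that occur in $FZ^*$ or in $FP^*$ is at least $\kappa$. It is at least $2\kappa-1$ if $F$ has more than one term.
\end{lemma}

\begin{pf}
A nonzero multiple of a linear form with $n$ terms has at least $n$ terms. Indeed, for each variable $Y_j$ of the form, multiply by $Y_j$ a term of the other factor with maximal $Y_j$-degree. The resulting monomial arises in no other way. So these $n$ monomials are distinct and do not cancel. This gives the first bound.

If $F$ has two terms, some variable, say $Y_1$, has least exponent $a$ and greatest exponent $a'>a$ in $F$. The form $P^*-t_1Z^*$ has $\kappa-1$ terms and does not contain $Y_1$. Its product with $F$ thus has at least $\kappa-1$ terms of $Y_1$-degree $a$, and as many of $Y_1$-degree $a'$. In addition, $FZ^*$ has a term of $Y_1$-degree $a'+1$.
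\end{pf}

\begin{theorem}\label{thm:ident}
For every $w_0\in W_0$ there is a grouping such that, at $w_0$,
$$g_{s,i}=\pi_{s,i}\,g^*_{s,j}\quad(i\in{\cal C}_{s,j}),\qquad S_sh_s=h_s^*\qquad(1\le s\le L).$$
\end{theorem}

\begin{pf}
We go down from $s=L$, where $h_L=h^*_L$ by analyticity. Suppose that the later layers have been grouped and that $S_sh_s=h_s^*$. We omit the index $s$ from weights and gates.

If layer $s$ is linear, it has only one grouping. Suppose that it is gated. By (N1) and Lemma \ref{lem:indep}(3), there is a real row vector $\omega$ for which the functions $t_j=\omega A^*_jh^*_{s-1}\in{\cal F}_{s-1}$ are distinct. Put $Y_j=g^*_j/g^*_1$ and
$$Z^*=\sum_jY_j,\quad P^*=\sum_jt_jY_j,\quad Z=\sum_ie^{c_i+\ell_i},\quad P=\sum_ie^{c_i+\ell_i}\,\omega S_sA_ih_{s-1}.$$
Then $PZ^*=ZP^*$.

Choose a complement $\Gamma'$ of $\Gamma_{s-1}$ in $\Gamma_s$ that contains all $\ell^*_j$. Sort the experts by the coset of the $\Gamma'$-component of $\ell_i$ modulo $\sum_j{\bf Z}\ell_j^*$. This gives $Z=\sum_fe^fZ_f$ and $P=\sum_fe^fP_f$, where $f$ runs over representatives of the cosets that occur. Here $Z_f$ and $P_f$ are Laurent polynomials in $Y_2,\ldots,Y_\kappa$ over ${\cal F}_{s-1}$. Each expert contributes one monomial, and no cancellation occurs in $Z_f$ because its coefficients are positive functions.

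Lemma \ref{lem:indep}(1) gives $P_fZ^*=Z_fP^*$. The polynomial $Z^*$ is prime in the Laurent polynomial ring and does not divide $P^*$. Therefore
$$Z_f=F_fZ^*,\qquad P_f=F_fP^*,\qquad F_f\ne0.$$
Homogenize with the variable $Y_1$ and apply Lemma \ref{lem:terms}. Since $k_s\le2\kappa_s-2$, only one coset occurs, and $F_f$ has one term.

The $\kappa_s$ monomials of $F_fZ^*$ now divide the experts into nonempty classes ${\cal C}_j$, and the function
$$\sum_{i\in{\cal C}_j}e^{c_i-c^*_j}\,e^{\ell_i-\ell^*_j}$$
does not depend on $j$. One class is a singleton, so this function is a multiple of a single exponential. By Lemma \ref{lem:indep}(1) and the positivity of the coefficients, $\ell_i-\ell^*_j$ is the same function for all $j$ and all $i\in{\cal C}_j$. It follows that $g_i=\pi_ig^*_j$ and
$$(\bar b_j-\bar b_{j'})h_{s-1}=(b^*_j-b^*_{j'})h^*_{s-1}.$$

In both cases, $S_sh_s=h^*_s$ now reads $\sum_jg^*_j(S_s\bar A_jh_{s-1}-A^*_jh^*_{s-1})=0$. Each bracket vanishes by Lemma \ref{lem:indep}(2). For $s\ge2$, formula (\ref{eq:S}) then gives $S_{s-1}h_{s-1}=h^*_{s-1}$.
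\end{pf}

\subsection{Comparison with a network with fixed gates}\label{sec:comp}

Fix $w_0\in W_0$ and its grouping. Choose a representative $i_j$ in each class ${\cal C}_{s,j}$, and let ${\cal C}'_{s,j}$ be the rest of the class. For $i\in{\cal C}'_{s,j}$, put
$$\delta_{s,i}=\pi_{s,i}(b_{s,i}-\bar b_{s,j}),\qquad D_{s,i}=A_{s,i}-A_{s,i_j}.$$
For fixed $c$, the map $(A,b)\mapsto(\bar A,\bar b,\delta,D)$ is a linear isomorphism. Hence $(c,\bar A,\bar b,\delta,D)$ are analytic coordinates. The functions
$$\gamma_{s,j}=\bar c_{s,j}-\bar c_{s,1}-(c^*_{s,j}-c^*_{s,1})\qquad(j\ge2)$$
form part of a coordinate system for $c$.

\begin{definition}\label{def:J}
Put $z_0=x$, $y_0=0$ and
$$z_s=\sum_jg^*_{s,j}\bar A_{s,j}z_{s-1},\qquad y_s=\sum_jg^*_{s,j}Q_{s,j},\qquad Q_{s,j}=\bar A_{s,j}y_{s-1}+\sum_{i\in{\cal C}'_{s,j}}(\delta_{s,i}z_{s-1})D_{s,i}z_{s-1}.$$
Let $\bar J$ be the ideal generated by the $\gamma_{s,j}$ and the coefficients of
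$$z_L-h^*_L,\qquad(\bar b_{s,j}-\bar b_{s,1})z_{s-1}-(b^*_{s,j}-b^*_{s,1})h^*_{s-1}.$$
Let $J$ be generated by $\bar J$ and the coefficients of all $\delta_{s,i}z_{s-1}$.
\end{definition}

Thus $z_s$ is computed by the network in which each class is merged and the gates are fixed at the true functions of $x$.

\begin{theorem}\label{thm:comp}
Near $w_0$,
$$|\bar J|+\sum_{s,j}\|S_sQ_{s,j}\|\ \lesssim\ \Delta\ \lesssim\ |J|.$$
In particular, if $k_s=\kappa_s$ for all $s$, then $K\asymp|J|^2$ near every optimal parameter.
\end{theorem}

\begin{pf}
{\it The upper bound.} Apply layer $s$ of the model to $z_{s-1}$. For $i\in{\cal C}_{s,j}$, the argument of the Softmax function is
$$\bar b_{s,j}z_{s-1}+\bar c_{s,j}+\log\pi_{s,i}+(b_{s,i}-\bar b_{s,j})z_{s-1}.$$
On the support of $q$, the last term is $O(|J|)$. This includes the representative, because $\sum_{i\in{\cal C}_{s,j}}\pi_{s,i}(b_{s,i}-\bar b_{s,j})=0$. Up to a function independent of $j$, the first two terms add up to $b^*_{s,j}h^*_{s-1}+c^*_{s,j}+O(|J|)$. So the gates are $\pi_{s,i}g^*_{s,j}+O(|J|)$, and the output of the layer is $z_s+O(|J|)$. Each layer is Lipschitz on bounded sets, so induction gives $h_s=z_s+O(|J|)$. Hence $\Delta\lesssim|J|$.

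{\it The lower bound, first step.} For $i\in{\cal C}_{s,j}$ put $\eta_{s,i}=(b_{s,i}-\bar b_{s,j})h_{s-1}$. It vanishes identically in $x$ at $w_0$, by Theorem \ref{thm:ident}. With sums over $i\in{\cal C}_{s,j}$, put
\begin{equation}\label{eq:RPhi}
R_{s,j}=\bar c_{s,j}+\bar b_{s,j}h_{s-1}+\log\sum_i\pi_{s,i}e^{\eta_{s,i}},\qquad
\Phi_{s,j}=\frac{\sum_i\pi_{s,i}e^{\eta_{s,i}}A_{s,i}h_{s-1}}{\sum_i\pi_{s,i}e^{\eta_{s,i}}},
\end{equation}
and $\zeta_{s,j}=\exp(R_{s,j}(w,x)-R_{s,j}(w_0,x))$. The total gate of class $j$ is proportional to $e^{R_{s,j}}$ and equals $g^*_{s,j}$ at $w_0$. Therefore
\begin{equation}\label{eq:layer}
h_s=\frac{\sum_jg^*_{s,j}\zeta_{s,j}\Phi_{s,j}}{\sum_jg^*_{s,j}\zeta_{s,j}}.
\end{equation}

Apply Lemma \ref{lem:artin} to $f=h_L-h^*_L$, fix $n$, and write $\Lambda=\Lambda_n$. We compute in $\Lambda\otimes{\cal A}$ and omit the brackets. There $h_L=h_L^*$, and the elements $\eta_{s,i}$ and $\zeta_{s,j}-1$ are nilpotent. All series in (\ref{eq:RPhi}) and (\ref{eq:layer}) therefore terminate. By induction on $s$, the elements $R_{s,j}$, $\zeta_{s,j}$ and the entries of $\Phi_{s,j}$ belong to $\Lambda\otimes{\cal R}_{s-1}$. The entries of $h_s$ belong to $\Lambda\otimes{\cal R}_s$ and have no part of degree zero.

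{\it Second step.} We show by downward induction that, in $\Lambda\otimes{\cal R}_L$,
\begin{equation}\label{eq:rigid}
S_sh_s=h^*_s,\qquad\zeta_{s,j}=\zeta_{s,1},\qquad S_s\Phi_{s,j}=A^*_{s,j}h^*_{s-1}.
\end{equation}
Assume the first identity, which holds for $s=L$. By (\ref{eq:layer}),
$$\sum_jg^*_{s,j}\zeta_{s,j}S_s\Phi_{s,j}=\Big(\sum_jg^*_{s,j}\zeta_{s,j}\Big)\Big(\sum_jg^*_{s,j}A^*_{s,j}h^*_{s-1}\Big).$$
Substitute $g^*_{s,1}=1-\sum_{j\ge2}g^*_{s,j}$ and compare the coefficients of $(g^*_{s,j})^2$. This gives
$$(\zeta_{s,j}-\zeta_{s,1})\,(A^*_{s,j}-A^*_{s,1})h^*_{s-1}=0\qquad(j\ge2).$$
The second factor has a nonzero entry in ${\cal R}_{s-1}$, and $\Lambda\otimes{\cal R}_{s-1}$ is a free module over this domain. So $\zeta_{s,j}=\zeta_{s,1}$. Cancelling this unit and comparing the remaining coefficients gives the third identity.

Taking logarithms in the second identity, we obtain
\begin{equation}\label{eq:logit}
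R_{s,j}-R_{s,j'}=c^*_{s,j}-c^*_{s,j'}+(b^*_{s,j}-b^*_{s,j'})h^*_{s-1}.
\end{equation}
For a singleton class, $\Phi_{s,j}=\bar A_{s,j}h_{s-1}$ and $R_{s,j}=\bar c_{s,j}+\bar b_{s,j}h_{s-1}$. For singleton classes $j,j'$, the third identity of (\ref{eq:rigid}) and the part of (\ref{eq:logit}) of positive degree thus become
$$S_s\bar A_{s,j}h_{s-1}=A^*_{s,j}h^*_{s-1},\qquad(\bar b_{s,j}-\bar b_{s,j'})h_{s-1}=(b^*_{s,j}-b^*_{s,j'})h^*_{s-1}.$$
For $s\ge2$, formula (\ref{eq:S}) gives $S_{s-1}h_{s-1}=h^*_{s-1}$, which completes the induction.

{\it Third step.} We now have $h_s=\sum_jg^*_{s,j}\Phi_{s,j}$ for all $s$. Since $\sum_i\pi_{s,i}\eta_{s,i}=0$ in each class, (\ref{eq:RPhi}) gives
\begin{eqnarray*}
R_{s,j}&=&\bar c_{s,j}+\bar b_{s,j}h_{s-1}+(\mbox{degree}\ge2),\\
\Phi_{s,j}&=&\bar A_{s,j}h_{s-1}+\sum_{i\in{\cal C}'_{s,j}}(\delta_{s,i}h_{s-1})D_{s,i}h_{s-1}+(\mbox{degree}\ge3).
\end{eqnarray*}
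By upward induction, the parts of $h_s$ of degrees one and two are $z_s$ and $y_s$, and the part of $\Phi_{s,j}$ of degree two is $Q_{s,j}$.

Take degree one in $h_L=h_L^*$, and degrees zero and one in (\ref{eq:logit}). We find that all generators of $\bar J$ vanish in $\Lambda$. Take degree two in the third identity of (\ref{eq:rigid}). We find that all coefficients of $S_sQ_{s,j}$ vanish in $\Lambda$. These finitely many germs do not depend on $n$, so Lemma \ref{lem:artin}(2) proves the lower bound.
\end{pf}

\subsection{The network with fixed gates}\label{sec:frozen}

Let $B_s$ be the $(k_s-1)\times H_{s-1}$ matrix with rows $\bar b_{s,j}-\bar b_{s,1}$ $(j\ge2)$ and $\delta_{s,i}$. Let $B^*_s$ be the $(k_s-1)\times r_{s-1}$ matrix with corresponding rows $b^*_{s,j}-b^*_{s,1}$ and $0$. Then $J$ is generated by $\gamma$ and the coefficients of $z_L-h^*_L$ and of all $B_sz_{s-1}-B^*_sh^*_{s-1}$. As an ideal in the variables $(\gamma,\bar A,B)$, it does not depend on the grouping.

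\begin{theorem}\label{thm:frozen}
Let $a=\min_{\cal U}E$, and let $\vartheta$ be the largest cardinality of a chain of minimizers. Then $J$ has type $(a,\vartheta)$ on every bounded neighborhood of the point $(\gamma,\bar A,B)$ given by $w^*$.
\end{theorem}

\begin{pf}
We transform $J$, near any one of its zeros, into the ideal $J_0$ of Definition \ref{def:lin}. Congruences between polynomials are understood coefficientwise.

{\it First step.} For $0\le s<L$, let $O_s$ be the matrix formed by stacking $B_{s+1}$ and the first $r_{s+1}$ rows of every $\bar A_{s+1,j}$. Define $O^*_s$ in the same way from the true network. For $s\ge1$, condition (N2) lets us mark $r_s$ rows of $O_s^*$ that form an invertible matrix. We mark the same rows of $O_s$. No row of $O_0$ is marked. Thus $O_s$ has $\mu_s$ unmarked rows.

Let $z'_s$ consist of the first $r_s$ entries of $z_s$. Suppose that $z'_{s+1}\equiv h^*_{s+1}$ modulo $J$, as holds for $s+1=L$. Comparing the coefficients of the $g^*_{s+1,j}$, and using the generators that involve $B_{s+1}$, we get
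\begin{equation}\label{eq:O}
O_sz_s\equiv O^*_sh^*_s\pmod J.
\end{equation}
For $s\ge1$, let $S$ be the marked part of $O_s$ multiplied on the left by the inverse of the marked part of $O^*_s$. Then $Sz_s\equiv h^*_s$, so $S$ has rank $r_s$ at the given zero by Lemma \ref{lem:indep}(3). Append constant rows to $S$ to obtain an invertible matrix $G$. Replace
$$\bar A_{s,j},\ \bar A_{s+1,j},\ B_{s+1}\qquad\mbox{by}\qquad G\bar A_{s,j},\ \bar A_{s+1,j}G^{-1},\ B_{s+1}G^{-1}.$$
The generators of $J$ are unchanged, the marked rows of $O_s$ become those of $(O^*_s,0)$, and $z'_s\equiv h^*_s$. The entries of $S$ and the transformed entries outside the marked rows form a local coordinate system, and $S$ no longer occurs in the generators. We perform this operation for $s=L-1,\ldots,1$.

{\it Second step.} Put $M_s=H_s-r_s$. Write the last $M_s$ rows of $\bar A_{s,j}$ as $(A'_{s,j},A''_{s,j})$, with $r_{s-1}$ and $M_{s-1}$ columns. Starting from the empty vector $\hat z_0$, put
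$$\hat z_s=\sum_jg^*_{s,j}(A'_{s,j}h^*_{s-1}+A''_{s,j}\hat z_{s-1}).$$
Let $J'$ be generated by $\gamma$ and the coefficients of $O_s\binom{h^*_s}{\hat z_s}-O^*_sh^*_s$ for $0\le s<L$. Upward induction shows that $z_s\equiv\binom{h^*_s}{\hat z_s}$, both modulo $J$ and modulo $J'$. The first congruence and (\ref{eq:O}) give $J'\subset J$, and the second gives $J\subset J'$.

The marked rows contribute nothing to $J'$. Write the unmarked rows of $O_s-(O^*_s,0)$ as $(O'_s,C_s)$. Then $J$ is generated by $\gamma$ and the coefficients of the vectors $O'_sh^*_s+C_s\hat z_s$.

{\it Third step.} For $1\le s<L$, put $\nu_s=\kappa_sr_{s-1}-r_s$. The entries of the vectors $g^*_{s,j}h^*_{s-1}$, $1\le j\le\kappa_s$, are linearly independent. Complete the entries of $h^*_s$ to a basis of their span by a vector $\xi_s$ of length $\nu_s$. Define matrices $T_s$ and $X_s$ recursively, with $T_0$ empty, by
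$$\sum_jg^*_{s,j}(A'_{s,j}+A''_{s,j}T_{s-1})h^*_{s-1}=T_sh^*_s+X_s\xi_s.$$
The substitution $(A',O')\mapsto(T,X,O'+CT)$ is triangular, and hence is a change of coordinates. We have
$$O'_sh^*_s+C_s\hat z_s=(O'_s+C_sT_s)h^*_s+\sum_{t=1}^s\ \sum_{j_{t+1},\ldots,j_s}C_sA''_{s,j_s}\cdots A''_{t+1,j_{t+1}}X_t\ g^*_{s,j_s}\cdots g^*_{t+1,j_{t+1}}\xi_t.$$
For fixed $s$, the entries of $h^*_s$ and of the vectors $g^*_{s,j_s}\cdots g^*_{t+1,j_{t+1}}\xi_t$ are linearly independent. This follows by induction on $s$ from Lemma \ref{lem:indep}(2) and the choice of $\xi_s$. Therefore, apart from variables that do not occur, $J$ is the ideal $J_0$ with
$$\ell=L-1,\qquad m=\sum_{s=1}^L(\kappa_s-1)+\sum_{s=0}^{L-1}\mu_sr_s.$$
The $m$ coordinates are the entries of $\gamma$ and of the $O'_s+C_sT_s$. The substitution $u_s=r_s+v_s$ takes ${\cal V}$ to ${\cal U}$ and $E_0$ to $E$.

By Theorem \ref{thm:lin}, the volume of $\{|J|\le\eps\}$ is $\lesssim\eps^a(\log1/\eps)^{\vartheta-1}$ near each zero. By compactness, the same bound holds in every bounded set. At the point given by $w^*$ we can take $G=I$, and all variables of $J_0$ vanish there. So Theorem \ref{thm:lin} gives the reverse inequality in every neighborhood of this point.
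\end{pf}

\subsection{Proof of the main theorem and consequences}\label{sec:proof}

\noindent
(Proof of Theorem \ref{thm:main})

Let $a$ and $\vartheta$ be as in Theorem \ref{thm:frozen}. Near $w^*$ we have $\Delta\lesssim|J|$. Hence, in every neighborhood of $w^*$,
$$\Vol\{\Delta\le\eps\}\gtrsim\eps^a(\log1/\eps)^{\vartheta-1}.$$

For the reverse inequality, take any $w_0\in W_0$ and a small closed box $\Omega$ around it in the coordinates $(c,\bar A,\bar b,\delta,D)$. At $w_0$ we have $z_s=h_s$ and $S_sz_s=h^*_s$. So, throughout $\Omega$, the matrix $S_s$ has rank $r_s$ and the entries of $z_{s-1}$ span a space of dimension at least $r_{s-1}$. By Theorem \ref{thm:comp}, the condition $\Delta\le\eps$ implies
$$|\bar J|\le C\eps,\qquad\|S_sQ_{s,j}\|\le C\eps\quad\mbox{for all }s,j.$$

Fix $(c,\bar A,\bar b,\delta)$. This fixes $|\bar J|$ and all $S_s$ and $z_s$. For a layer with $k_s>\kappa_s$, put $\rho_s=\max_i\|\delta_{s,i}z_{s-1}\|$, and let $i\in{\cal C}'_{s,j}$ attain the maximum. Then
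$$S_sQ_{s,j}=(\delta_{s,i}z_{s-1})\,S_sD_{s,i}z_{s-1}+\tau,$$
where $\tau$ does not depend on $D_{s,i}$. Moreover, $Q_{s,j}$ involves only the matrices $D$ of layers $1,\ldots,s$. Integrate over the matrices $D$ of layers $L,L-1,\ldots,1$ in this order. By Lemma \ref{lem:int}(1), the admissible matrices $D$ have volume
$$\lesssim\prod_{s:\,k_s>\kappa_s}\min\{1,\eps/\rho_s\}^{r_sr_{s-1}}.$$

Next we integrate over $\delta$. For fixed $\bar A$, the number $\rho_s$ depends only on the vectors $\delta$ of layer $s$, and $\bar J$ does not involve $\delta$. By (S2), Lemma \ref{lem:int}(2) applies to each factor. Integrating finally over $(c,\bar A,\bar b)$ in the projection of $\Omega$, we obtain
$$\Vol\{w\in\Omega\mid\Delta\le\eps\}\lesssim\Vol\{(c,\bar A,\bar b,\delta)\mid\|\delta_{s,i}\|\le1,\ |J|\le C'\eps\}\lesssim\eps^a(\log1/\eps)^{\vartheta-1},$$
by Theorem \ref{thm:frozen}.

The interiors of finitely many such boxes cover $W_0$, and $\Delta$ is bounded below on the rest of $W$. By (\ref{eq:vol}), both $(\lambda,\theta)$ and $(\lambda(w^*),\theta(w^*))$ equal $(a/2,\vartheta)$.

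\hfill(Q.E.D.)

\begin{example}\rm
Let $L=2$, $(H_0,H_1,H_2)=(3,7,3)$ and $r_1=3$, with $\kappa_s=3$ and $k_s=4$ in both layers. The model has $216$ parameters. We have $E(u)=40+9u+(9-u)(7-u)$ for $3\le u\le7$. The minimum $91$ is attained at $u=3$ and $u=4$. Hence $\lambda=91/2$ and $\theta=2$ for almost every true network.
\end{example}

\begin{theorem}\label{thm:depth}
Let $r_s=r$, $\kappa_s=\kappa$ and $k_s=k$ for all $s$, and let $H_s=H\ge r$ for $0<s<L$. Assume $\kappa\le k\le2\kappa-2$ and $(k-\kappa)H<r^2$. Then, for almost every true network,
$$2\lambda=L\big\{(\kappa-1)(rH+1)+(k-1)r\big\}+r^2-(\kappa-1)r(H-r)-\varrho,\qquad0\le\varrho\le\frac{(H-r)^2}2.$$
\end{theorem}

\begin{pf}
The right side with $\varrho=0$ is $E(r,\ldots,r)$. Put $M=H-r$ and $v_s=u_s-r$. For $u\in{\cal U}$,
\begin{eqnarray*}
E(u)-E(r,\ldots,r)&=&\sum_{s=1}^{L-1}\{(\kappa v_{s-1}-v_s)(M-v_s)+(k-1)v_s\}\ \ge\ \sum_{s=1}^{L-1}(v_{s-1}-v_s)(M-v_s)\\
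&\ge&\frac12\sum_{s=1}^{L-1}\{(M-v_s)^2-(M-v_{s-1})^2\}\ \ge\ -\frac{M^2}2.
\end{eqnarray*}
\end{pf}

The next two remarks explain the conditions on the number of experts.

\begin{remark}\rm
The bound (S1) is sharp for Theorem \ref{thm:ident}. Write a true layer as $\sum_jY_jA^*_jz/\sum_jY_j$ with $Y_j=\exp(b^*_jz+c^*_j)$, and multiply the numerator and the denominator by $Y_1+Y_2$. After collecting the two terms in $Y_1Y_2$, we obtain the same map as a mixture of $2\kappa-1$ experts, no two of whose gates are proportional.
\end{remark}

\begin{remark}\label{rem:fail}\rm
Theorem \ref{thm:main} is false without (S2). Let $L=H_0=H_1=1$ and $m=k-\kappa\ge1$. The formula would give $2\lambda=3\kappa-2+m$ and $\theta=1$. Choose $w^*$ with all copies in one class. Taylor expansion of (\ref{eq:RPhi}) gives
$$\Delta\lesssim|\bar J|+\|\delta\|^2+\Big|\sum_{i=1}^m\delta_iD_i\Big|$$
near $w^*$, where $\bar J$ is generated by $3\kappa-2$ coordinates. So $\Vol\{\Delta\le\eps\}\gtrsim\eps^{3\kappa-2+(m+1)/2}$, and the formula for $\lambda$ fails when $m\ge2$. When $m=1$, the two sides of the inequality in (S2) are equal. The volume is then $\gtrsim\eps^{3\kappa-1}\log(1/\eps)$, so the formula for the pair $(\lambda,\theta)$ fails already in this case.
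\end{remark}

\section{Softmax function in the output layer}

Consider classification into $H_L\ge2$ classes, where $p(y|x,w)$ is the $y$th entry of ${\rm Softmax}(h_L)$. Let $\Pi$ be the linear map $(t_1,\ldots,t_{H_L})\mapsto(t_2-t_1,\ldots,t_{H_L}-t_1)$. Aoyagi \cite{Ao25} showed that a Softmax output can be replaced by these differences under squared loss. The same replacement works for the categorical likelihood.

\begin{theorem}
Theorem \ref{thm:main} holds for classification, provided that in its hypotheses and its formula $H_L=r_L$ is replaced by $H_L-1$, and $A^*_{L,j}$ by $\Pi A^*_{L,j}$.
\end{theorem}

\begin{pf}
The Hessian of $t\mapsto\log(1+\sum_ie^{t_i})$ is positive definite. So, on bounded sets, the Kullback--Leibler divergence between ${\rm Softmax}(t)$ and ${\rm Softmax}(t')$ is $\asymp\|\Pi t-\Pi t'\|^2$. Hence $K\asymp\int\|\Pi h_L-\Pi h^*_L\|^2q(x)dx$. The function $\Pi h_L$ is computed by the network whose last experts are $\Pi A_{L,i}$. These matrices and the first rows of the $A_{L,i}$ are linear coordinates, and the first rows do not occur in $K$. Theorem \ref{thm:main} now applies.
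\end{pf}

\section{Conclusion}

We determined the learning coefficient and its order for deep mixtures of linear experts with learned gates. Under (S1) and (S2), the reduction by segmentation proposed in \cite{Ao25} is valid for these networks at every depth, provided that the arguments of the gates are counted as additional outputs of the linear network. Remark \ref{rem:fail} shows that such a reduction can fail when the segmentation is learned.

Theorem \ref{thm:depth} gives the cost of each kind of redundancy. To leading order in the depth, one more expert in every layer adds $r/2$ per layer to $\lambda$, although an expert has about $H^2$ weights. One more hidden unit in every layer adds $(\kappa-1)r/2$ per layer. This second cost has no counterpart in linear networks, where $\lambda$ stays bounded as the depth grows. As soon as the true layers have two experts, the cost of redundant width is proportional to the depth.

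Our theorem assumes that the model and the true network have their gated layers in the same positions, and that the experts have no thresholds. It does not give the coefficient outside the range (S1), (S2), and it makes no assertion about ReLU units.

\end{document}
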